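# A sharp threshold for the quadratic convergence of nonmonotone adaptive trust-region methods for nonlinear equations with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study trust-region methods for box-constrained equations with a locally Lipschitz Jacobian. The radius is $\sigma$ times a convex combination of the current residual norm and the largest of the last $M+1$ residual norms. Kimiaei proved fast local convergence for such a method by keeping the radius above a fixed positive bound. We ask whether the memory can replace this bound. With exact subproblem solutions, all sequences converging to a nonsingular solution do so Q-quadratically if and only if $\sigma s>a_*$. Here $s$ is the least slope of the linearized residual norm along feasible directions, and $a_*$ is explicit; for the pure maximum, $a_*=M^M/(M+1)^{M+1}$. Otherwise, an open set of starting points gives Q-linear convergence with an explicit factor. For projected Newton steps taken without an acceptance test, the same criterion decides quadratic convergence from almost all nearby starting points, with $s$ replaced by the smallest column norm of the Jacobian. Finally, under a local error bound, above the threshold, and with a nonmonotone acceptance test of the same memory, the worst-case R-order is exactly $2^{1/(M+N)}$, where $N$ is given by an explicit recursion.

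**Keywords** Nonlinear equations · Box constraints · Nonmonotone trust-region method · Adaptive radius · Quadratic convergence · Local error bound · Delay difference equation

**Mathematics Subject Classification** 90C30 · 65H10 · 65K05 · 39A21

## 1 Introduction

This paper is concerned with the problem

$$F(x)=0,\qquad x\in\Omega:=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

where $-\infty\le l_i<u_i\le+\infty$, and $F$ maps an open neighbourhood of $\Omega$ into $\mathbb R^n$ and has a locally Lipschitz Jacobian.

Several trust-region methods for nonlinear equations tie the radius to the current residual [4, 5, 15]. Kimiaei [9], following ideas in [2], uses past residuals as well. After a very successful iteration, his radius has the form

$$\Delta_k=\sigma\Big((1-\theta)\|F(x^k)\|+\theta\max_{0\le j\le M}\|F(x^{k-j})\|\Big),\tag{2}$$

projected onto an interval $[\Delta_{\min},\Delta_{\max}]$ with $\Delta_{\min}>0$. The local analysis in [9] rests on $\Delta_{\min}$ and makes no use of the memory. The experiments there, however, take $\Delta_{\min}=10^{-5}$ and stop at residual $10^{-6}$, so the lower bound can act only at the very end of a run.

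It is therefore natural to ask what rate the rule (2) produces by itself. Fast convergence makes the old residuals large compared with the current error, and this leaves room for the next Newton step. The question is whether this process ever starts. We obtain three answers.

- At a nonsingular solution and with exact steps, it always starts if and only if $\sigma$ times a slope of the Jacobian exceeds a constant $a_*=a_*(M,\theta)$. At and below this threshold we find the exact worst-case linear rate (Theorem 1).
- For projected Newton steps without an acceptance test, the relevant slope is the smallest column norm of the Jacobian, apart from a null set of starting points. Clipping the Newton step can thus give quadratic convergence on problems where solving the subproblem exactly does not (Theorem 2).
- At nonisolated solutions with a local error bound, memory has a price. Above the threshold, and with a nonmonotone acceptance test of the same memory, the worst-case R-order is exactly $2^{1/(M+N)}$ for an explicit integer $N\ge1$ (Theorem 3).

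The closest work known to us is that of Rieussec and Bastin [11, 12] on unconstrained minimization. They show that radii tied to the current gradient norm by a bounded multiplier become inactive only under a condition on the curvature at the solution, and they identify the exact threshold in one dimension. The radii in those results contain no window of past gradient norms. Q-quadratic convergence is reported in [1, 3] for related methods with nonmonotone radii. These methods differ from ours in detail, and we make no statement about them. For the rule (2), our results show that such a conclusion needs a condition on $\sigma$ and $M$, and that it can fail under an error bound alone however large $\sigma$ is.

The number $M^M/(M+1)^{M+1}$ is the classical oscillation threshold of the equation $y_{k+1}-y_k+ay_{k-M}=0$, see [7, 10]. Our scalar lemmas adapt the ratio and comparison arguments of that theory. The new part is the reduction of the $n$-dimensional constrained iterations to this recursion, from above and from below, and the rates that follow from it.

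Section 2 states the algorithm, and Sect. 3 treats the scalar recursion. The three theorems are proved in Sect. 4. Section 5 contains examples, and Sect. 6 some final remarks.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_\infty$ the maximum norm, $P_X$ the Euclidean projection onto $X$, and $t_+:=\max\{t,0\}$. A sequence converges to $\bar x$ with R-order at least $p$ if $\limsup\|x^k-\bar x\|^{1/p^k}<1$. Its R-order is exactly $p$ if, in addition, this fails for every larger $p$. Finite termination at a solution counts as convergence of any order.

## 2 Trust-region algorithm

Throughout, $M\ge1$ is an integer, $\theta\in(0,1]$ and $\sigma>0$.

### 2.1 Nonmonotonicity technique

Let $f:=\frac12\|F\|^2$, and write

$$F^k:=F(x^k),\quad J_k:=F'(x^k),\quad f^k:=f(x^k),\quad r_k:=\|F^k\|,\quad R_k:=\max_{0\le j\le M}r_{k-j},$$

with $r_j:=r_0$ for $j<0$. The trust-region subproblem is

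$$\min_d\ q_k(d):=\tfrac12\|F^k+J_kd\|^2\quad\text{s.t.}\quad d\in\Omega_k:=\{d\mid x^k+d\in\Omega,\ \|d\|_\infty\le\Delta_k\}.\tag{3}$$

With $\mathrm{pred}_k:=q_k(0)-q_k(d^k)$, a trial step $d^k$ is judged by

$$\tilde\rho_k:=\frac{C^k-f(x^k+d^k)}{\mathrm{pred}_k},\qquad\text{where }\ f^k\le C^k\le\tfrac12R_k^2.\tag{4}$$

Any reference value $C^k$ in this range is allowed. This covers the monotone test, the maximum rule of Grippo et al. [6], and the rules in [9, 13].

### 2.2 Adaptive radius strategy

For any real sequence $\{z_k\}$, let

$$\hat z_k:=(1-\theta)z_k+\theta\max_{0\le j\le M}z_{k-j}.$$

Then (2) reads $\Delta_k=\sigma\hat r_k$. We will often use

$$r_k\le\hat r_k\le R_k\qquad\text{and}\qquad\hat r_k\ge\theta r_{k-j}\quad(0\le j\le M).\tag{5}$$

### 2.3 Algorithm

The following is [9, Algorithm 5] without the safeguards $\Delta_{\min},\Delta_{\max}$, with a constant weight $\theta$, and with the initial radius also given by (2). Our $\sigma$ is called $\sigma_2$ in [9].

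**Algorithm 1** *(Exact steps)*

- (S.0) Choose $x^0\in\Omega$, $0<\rho_1<\rho_2<1$ and $0<\sigma_1<1$. Set $\Delta_0:=\sigma r_0$ and $k:=0$.
- (S.1) If $x^k$ is a stationary point of $f$ on $\Omega$: STOP.
- (S.2) Let $d^k$ be any solution of (3).
- (S.3) If $\tilde\rho_k\ge\rho_1$, set $x^{k+1}:=x^k+d^k$. Otherwise set $x^{k+1}:=x^k$.
- (S.4) Set
$$\Delta_{k+1}:=\begin{cases}\sigma_1\Delta_k,&\tilde\rho_k<\rho_1,\\ \hat r_{k+1},&\rho_1\le\tilde\rho_k<\rho_2,\\ \sigma\hat r_{k+1},&\tilde\rho_k\ge\rho_2.\end{cases}$$
- (S.5) Increase $k$ by one and go to (S.1).

Iteration $k$ is called *very successful* if $\tilde\rho_k\ge\rho_2$.

## 3 Some technical results

For $\gamma>0$ and $a>0$, define

$$\phi(\gamma):=1-\theta+\theta\gamma^{-M},\qquad h_a(\gamma):=1-a\phi(\gamma),\qquad a_*:=\max_{0<\gamma<1}\frac{1-\gamma}{\phi(\gamma)}\in(0,1).\tag{6}$$

The function $h_a$ is increasing and strictly concave, and $h_a(\gamma)\ge\gamma$ if and only if $a\le(1-\gamma)/\phi(\gamma)$. This has the following consequences.

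- The maximizer $\gamma_*$ in (6) is unique, with $h_{a_*}(\gamma_*)=\gamma_*$ and $h_{a_*}'(\gamma_*)=1$.
- If $a>a_*$, then $h_a(\gamma)<\gamma$ for all $\gamma>0$.
- If $a\le a_*$, then $h_a$ has a largest fixed point $\gamma_a\in[\gamma_*,1)$. Moreover, $h_a(\gamma)>\gamma$ for $\gamma_*\le\gamma<\gamma_a$, and $h_a(\gamma)<\gamma$ for $\gamma>\gamma_a$.

For $\theta=1$, we have $\gamma_*=M/(M+1)$ and $a_*=M^M/(M+1)^{M+1}\sim1/(\mathrm eM)$.

**Lemma 1** *Let $z_k>0$ satisfy $z_{k+1}\le(z_k-a_k\hat z_k)_++o(z_k)$, where $\liminf a_k\ge a>0$, and let $\bar\gamma:=\limsup z_{k+1}/z_k$. Then $\bar\gamma=0$ if $a>a_*$, and $\bar\gamma\le\gamma_a$ if $a\le a_*$.*

*Proof* Clearly $\bar\gamma\le1$. For $\gamma>\bar\gamma$ and large $k$, we have $z_{k-M}\ge\gamma^{-M}z_k$, hence $\hat z_k\ge\phi(\gamma)z_k$. Therefore $\bar\gamma\le(h_a(\gamma))_+$. If $\bar\gamma>0$, letting $\gamma\downarrow\bar\gamma$ gives $\bar\gamma\le h_a(\bar\gamma)$. This forces $a\le a_*$ and $\bar\gamma\le\gamma_a$. □

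Above the threshold, the recursion reaches zero after a bounded number of steps. To make this precise, define

$$y_j:=1\quad(j\le0),\qquad y_{j+1}:=y_j-a\big((1-\theta)y_j+\theta y_{j-M}\big)\quad(j\ge0),\tag{7}$$

and let $N(a)$ be the first index $j$ with $y_j\le0$.

**Lemma 2** *Let $a>a_*$. Then $N:=N(a)$ is finite. Moreover, if $\varepsilon\ge0$ and the numbers $z_{-M},\dots,z_J\ge0$ satisfy*

$$z_{j+1}\le(z_j-a\hat z_j)_++\varepsilon\qquad(0\le j<J),$$

*then $z_j\le j\varepsilon$ for $N\le j\le J$.*

*Proof* Suppose that all $y_j$ are positive. Then they are nonincreasing and $y_{j+1}=y_j-a\hat y_j$, so Lemma 1 gives $y_{j+1}/y_j\to0$. But $y_{j+1}>0$ implies $y_j>a\theta y_{j-M}\ge a\theta y_{j-1}$, a contradiction.

Next let $\varepsilon=0$ and $J\ge N$. Since $z_j=0$ implies $z_{j+1}=0$, it suffices to exclude $z_N>0$. In that case $z_0,\dots,z_N$ are positive. We show by induction that $z_{j+1}/z_j\le y_{j+1}/y_j$ for $0\le j<N$. With $i:=\max\{j-M,0\}$, the induction hypothesis gives $z_i/z_j\ge y_i/y_j=y_{j-M}/y_j$. Hence

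$$\frac{z_{j+1}}{z_j}\le1-a\Big(1-\theta+\theta\frac{y_{j-M}}{y_j}\Big)=\frac{y_{j+1}}{y_j}.$$

For $j=N-1$, this contradicts $z_N>0$.

For general $\varepsilon$, put $w_j:=(z_j-j\varepsilon)_+$ for $j\ge0$ and $w_j:=z_j$ for $j<0$. Since $\hat w_j\le\hat z_j$,

$$w_{j+1}\le(z_j-j\varepsilon-a\hat z_j)_+\le(w_j-a\hat w_j)_+ .$$

The case $\varepsilon=0$ therefore applies to $\{w_j\}$. □

The next lemma is our tool for lower bounds. It allows geometrically decaying perturbations even in the critical case $a=a_*$.

**Lemma 3** *Let $s>0$ and $a:=\sigma s\le a_*$.*

*(a) For every $\beta\in(0,1)$ there is $\kappa>0$ with the following property. Let $k\ge0$, let $\tau_j>0$ and $r_j\ge0$ $(j\le k)$ be constant for $j\le0$, and let $\Delta_j\le\sigma\hat r_j$. If*

$$r_j\le(s+\kappa\beta^j)\tau_j\quad(0\le j\le k),\qquad\tau_{j+1}\ge\tau_j-\Delta_j\quad(0\le j<k),$$

*then $\Delta_k\le(1-\gamma_*)\tau_k$.*

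*(b) If $\tau_{k+1}\ge\gamma_*\tau_k>0$ for all $k$ and $\tau_{k+1}=\tau_k-(a+o(1))\hat\tau_k$, then $\tau_{k+1}/\tau_k\to\gamma_a$.*

*Proof* (a) Since $h_{a_*}'(\gamma_*)=1$, there is $c>0$ such that $\gamma_*+c/\beta\le1$ and

$$h_{a_*}(\gamma_*+t)\ge\gamma_*+\tfrac{1+\beta}2\,t\qquad(0\le t\le c/\beta).$$

Define

$$b_j:=\gamma_*+c\beta^j\quad(j\ge-1),\qquad\kappa:=\frac{(1-\beta)c\beta^{M-1}}{2\sigma\phi(\gamma_*)}.$$

We prove $\tau_j-\Delta_j\ge b_j\tau_j$ for $0\le j\le k$ by induction. The induction hypothesis gives $\tau_{i+1}/\tau_i\ge b_{j-1}$ for all $i<j$, negative $i$ included. Hence $\hat\tau_j\le\phi(b_{j-1})\tau_j$. Also $\Delta_j\le(a+\sigma\kappa\beta^{j-M})\hat\tau_j$. Consequently,

$$1-\frac{\Delta_j}{\tau_j}\ge h_{a_*}(b_{j-1})-\sigma\kappa\beta^{j-M}\phi(\gamma_*)\ge\gamma_*+\tfrac{1+\beta}2c\beta^{j-1}-\tfrac{1-\beta}2c\beta^{j-1}=b_j .$$

Since $b_k\ge\gamma_*$, the assertion follows.

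(b) Let $\underline\gamma:=\liminf\tau_{k+1}/\tau_k\in[\gamma_*,1]$. For $0<\gamma<\underline\gamma$ and large $k$, we have $\hat\tau_k\le\phi(\gamma)\tau_k$. Hence $\underline\gamma\ge h_a(\underline\gamma)$, which forces $\underline\gamma\ge\gamma_a$. Lemma 1 bounds the upper limit. □

## 4 Local convergence

In Sects. 4.1 and 4.2, $x^*$ is a solution of (1) at which $J_*:=F'(x^*)$ is nonsingular. We write

$$e^k:=x^k-x^*,\qquad\tau_k:=\|e^k\|_\infty,\qquad v^k:=e^k/\tau_k,$$

with $\tau_j:=\tau_0$ for $j<0$. Let $S$ be the set of all $v$ with $\|v\|_\infty=1$ such that $v_i\ge0$ if $x_i^*=l_i$ and $v_i\le0$ if $x_i^*=u_i$. Then $v^k\in S$. Three slopes will occur:

$$s_E:=\min_{v\in S}\|J_*v\|,\qquad s_P:=\min_{v\in S\cap\{0,\pm1\}^n}\|J_*v\|,\qquad s_C:=\text{the smallest column norm of }J_*.$$

They satisfy $0<s_E\le s_P\le s_C$. If $x^*$ is an interior point of $\Omega$, then $1/s_E$ is the largest row norm of $J_*^{-1}$.

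### 4.1 The exact Newton step

We first show that the acceptance test plays no role near $x^*$.

**Lemma 4** *There are $C>0$ and arbitrarily small neighbourhoods $U$ of $x^*$ in $\Omega$ such that the following statements hold whenever $x^k\in U\setminus\{x^*\}$, for any radius $\Delta_k>0$:*

*(a) Iteration $k$ is very successful, $r_{k+1}\le r_k$, and $x^{k+1}\in U$.*

*(b) $\big|r_k-\|J_*e^k\|\big|\le C\tau_k^2$ and $r_k\ge s_E\tau_k/2$.*

*(c) $\|J_*e^{k+1}\|\le\|J_*(e^k+d)\|+C\tau_k^2$ for all $d\in\Omega_k$ with $\|d\|_\infty\le\tau_k$.*

*Proof* Statement (b) is Taylor's formula. The step $-te^k$ is feasible and reduces $q_k$ for small $t>0$. Hence $x^k$ is not stationary and $\mathrm{pred}_k>0$.

Since $0\in\Omega_k$, optimality of $d^k$ gives $(F^k+J_kd^k)^TJ_kd^k\le0$. It follows that

$$\|J_kd^k\|\le r_k,\qquad\mathrm{pred}_k\ge\tfrac12\|J_kd^k\|^2 .$$

The inverses $J_k^{-1}$ are bounded near $x^*$. So $\|d^k\|=O(\tau_k)$, and

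$$|f(x^k+d^k)-q_k(d^k)|=O\big(r_k\|d^k\|^2+\|d^k\|^4\big)=O(\tau_k)\,\mathrm{pred}_k .$$

Near $x^*$, we thus have $f^k-f(x^k+d^k)\ge\rho_2\,\mathrm{pred}_k$. Hence $\tilde\rho_k\ge\rho_2$ and $r_{k+1}\le r_k$. Moreover, $\tau_{k+1}=O(r_k)$. Therefore the set

$$U:=\{x\in\Omega\mid\|x-x^*\|_\infty<\delta,\ \|F(x)\|<\varepsilon\}$$

is invariant if first $\delta$ and then $\varepsilon$ are chosen small. This proves (a).

For $\|d\|=O(\tau_k)$, we have $F^k+J_kd=J_*(e^k+d)+O(\tau_k^2)$. Hence (c) follows from $q_k(d^k)\le q_k(d)$. □

We can now state the main result.

**Theorem 1** *Let $x^*$ be a solution of (1) with $J_*$ nonsingular, and let $a:=\sigma s_E$. Every sequence generated by Algorithm 1 that has $x^*$ as an accumulation point converges to $x^*$. Moreover:*

*(a) If $a>a_*$, every such sequence converges Q-quadratically.*

*(b) If $a\le a_*$, every such sequence satisfies $\limsup r_{k+1}/r_k\le\gamma_a$. Every neighbourhood of $x^*$ contains a nonempty open set of starting points for which*

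$$\lim_{k\to\infty}\frac{r_{k+1}}{r_k}=\lim_{k\to\infty}\frac{\tau_{k+1}}{\tau_k}=\gamma_a\in(0,1).$$

*(c) Let $\sigma\bar s<a_*$. If $x^0\ne x^*$ is sufficiently close to $x^*$ and $r_0\le\bar s\tau_0$, then $\tau_{k+1}\ge\gamma_*\tau_k$ for all $k$.*

*Proof* *Step 1: Upper bounds.* Once an iterate lies in $U$, all later iterates do, and from the next iteration on $\Delta_k=\sigma\hat r_k$. By (5) and Lemma 4 (b),

$$t_k:=\min\{1,\Delta_k/\tau_k\}\ge\underline t:=\min\{1,a/2\}.$$

The step $-t_ke^k$ belongs to $\Omega_k$, so Lemma 4 (c) gives

$$\|J_*e^{k+1}\|\le(1-t_k)\|J_*e^k\|+C\tau_k^2 .\tag{8}$$

If $U$ is small enough, this implies $\|J_*e^{k+1}\|\le\beta\|J_*e^k\|$ with $\beta:=1-\underline t/2$. Hence $x^k\to x^*$. If $x^0\in U$, we also obtain, with a constant $K_0$,

$$\tau_k\le K_0\beta^k\tau_0\qquad(k\ge0).\tag{9}$$

By (8) and Lemma 4 (b),

$$r_{k+1}\le\Big(r_k-\sigma\frac{r_k}{\tau_k}\hat r_k\Big)_++O(r_k^2),\qquad\liminf_{k\to\infty}\sigma\frac{r_k}{\tau_k}\ge a .$$

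Lemma 1 now gives the first assertion of (b).

If $a>a_*$, the same lemma gives $r_k/r_{k-1}\to0$. Then $\Delta_k\ge\sigma\theta r_{k-1}\ge\tau_k$ for large $k$. Thus $t_k=1$, and (8) yields $\tau_{k+1}\le C\tau_k^2/s_E$. This proves (a).

*Step 2: An invariant cone.* Let $a\le a_*$, and let $V$ be the set of minimizers of $\|J_*v\|$ on $S$. The set $S$ is a union of at most $2n$ convex sets and $\|J_*v\|^2$ is strictly convex, so $V$ is finite. Choose $\delta\in(0,\underline t]$ such that

$$\delta\le\underline t\,(1-|v_i|)\qquad\text{whenever }v\in V\text{ and }|v_i|<1 .$$

By compactness, there is $\eta>0$ such that every $w\in S$ with $\|J_*w\|\le s_E+\eta$ lies within $\ell_\infty$-distance $\delta$ of $V$.

Let $x^0\in U$ with $U$ small. We claim that if $\|J_*v^k\|\le s_E+\eta$ and $\Delta_k\le(1-\gamma_*)\tau_k$, then

$$\gamma_*\tau_k\le\tau_k-\Delta_k\le\tau_{k+1}\le\tau_k-\Delta_k+\frac{C\tau_k^2}{s_E},\qquad\|J_*v^{k+1}\|\le s_E+\frac{C\tau_k}{\gamma_*}.\tag{10}$$

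To see this, write $v^k=v+w$ with $v\in V$ and $\|w\|_\infty\le\delta$, and consider

$$d:=(1-t_k)\tau_kv-e^k=-\tau_k(t_kv+w).$$

If $|v_i|=1$, then $v_iw_i\le0$ because $|v^k_i|\le1$. Hence $|t_kv_i+w_i|=\big|t_k-|w_i|\big|\le t_k$. If $|v_i|<1$, then $|t_kv_i+w_i|\le t_k|v_i|+\delta\le t_k$. So $\|d\|_\infty\le\Delta_k$. Furthermore, $x^k+d=x^*+(1-t_k)\tau_kv\in\Omega$, since $v\in S$ and $\tau_k$ is small. Lemma 4 (c) therefore gives

$$s_E\tau_{k+1}\le\|J_*e^{k+1}\|\le s_E(\tau_k-\Delta_k)+C\tau_k^2 .$$

The trust-region constraint gives $\tau_{k+1}\ge\tau_k-\Delta_k$. These inequalities together prove (10).

*Step 3: Slow sequences.* For small $\omega>0$, consider all $x^0\in\Omega$ with

$$0<\tau_0<\omega,\qquad\|J_*v^0\|<s_E+\omega .$$

They form a nonempty relatively open subset of $\Omega$, which has interior points. We prove by induction that $\Delta_k\le(1-\gamma_*)\tau_k$ for all $k$.

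Assume this for all indices below $k$. Successive application of (10), together with (9) and Lemma 4 (b), gives

$$\|J_*v^j\|\le s_E+K\omega\beta^j,\qquad r_j\le(s_E+K\omega\beta^j)\tau_j\qquad(0\le j\le k),$$

where $K$ depends neither on $k$ nor on $\omega$. Here we take $K\omega\le\eta$, so that (10) is applicable at each step. If also $K\omega\le\kappa$, Lemma 3 (a) completes the induction.

Thus (10) holds for all $k$. It follows that $r_k/\tau_k\to s_E$ and $\tau_{k+1}=\tau_k-(a+o(1))\hat\tau_k$. Lemma 3 (b) finishes the proof of (b).

*Step 4: Proof of (c).* Assume that $\Delta_j\le(1-\gamma_*)\tau_j$ for $j<k$. Dividing (8) by $\tau_{j+1}\ge(1-t_j)\tau_j\ge\gamma_*\tau_j$ gives

$$\|J_*v^{j+1}\|\le\|J_*v^j\|+C\tau_j/\gamma_*\qquad(0\le j<k).$$

Summation and (9) yield $r_j/\tau_j\le\bar s+O(\tau_0)\le a_*/\sigma$ for all $j\le k$, provided that $\tau_0$ is small. Lemma 3 (a) with $s=a_*/\sigma$ gives $\Delta_k\le(1-\gamma_*)\tau_k$, and (c) follows by induction. □

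Part (c) shows that slow convergence need not be confined to a narrow cone. If $\sigma\max_{v\in S}\|J_*v\|<a_*$, then no starting point $x^0\ne x^*$ near $x^*$ gives superlinear convergence.

Below the threshold, the memory helps very little. For $\theta=1$, we have $1-\gamma_a=a\gamma_a^{-M}<\mathrm ea$, whatever the value of $M$. Without memory, the corresponding relative decrease per step is $a$.

**Remark 1** In [9], $\theta$ is replaced by weights $\theta_k\in[0,1]$. If $\theta_k\to\theta>0$, the radius after a very successful iteration is at least $\sigma r_k$ and equals $(1+o(1))\sigma\hat r_k$. Step 1 uses nothing else, so (a) and the upper bound in (b) remain valid, for any $\Delta_0>0$. If $\theta_k\le\theta$ and $\Delta_0=\sigma r_0$, then also $\Delta_k\le\sigma\hat r_k$, and the whole theorem remains valid. The weights of [9] increase to $\theta$ when the parameters $\eta^k$ there are all equal to $\theta<1$.

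### 4.2 The projected Newton step

The second step we consider is the projection of $d_N^k:=-J_k^{-1}F^k$ onto $\Omega_k$, used in [9, 13]. It need not reduce $f$. We study the local iteration in which it is always taken.

**Algorithm 2** *(Projected Newton steps without acceptance test)* Choose $x^0\in\Omega$. As long as $F^k\ne0$, set $\Delta_k:=\sigma\hat r_k$ and $x^{k+1}:=x^k+P_{\Omega_k}(d_N^k)$.

**Theorem 2** *Let $x^*$ be a solution of (1) with $J_*$ nonsingular. Then Algorithm 2 is well-defined and converges to $x^*$ for all $x^0\in\Omega$ near $x^*$. Moreover:*

*(a) The convergence is Q-quadratic for all $x^0\in\Omega$ in some neighbourhood of $x^*$ if and only if $\sigma s_P>a_*$.*

*(b) The convergence is Q-quadratic for Lebesgue-almost all $x^0\in\Omega$ in some neighbourhood of $x^*$ if and only if $\sigma s_C>a_*$.*

*Proof* Let $p^k:=P_\Omega(x^k+d_N^k)$. Then

$$x_i^{k+1}=x_i^k+P_{[-\Delta_k,\Delta_k]}(p_i^k-x_i^k)\qquad(i=1,\dots,n).$$

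There are constants $C>0$ and $c\in(0,\frac12]$ such that, for $x^k$ near $x^*$,

$$\|p^k-x^*\|_\infty\le C\tau_k^2,\qquad\sigma r_k\ge2c\tau_k .$$

Let $x^0$ be so close to $x^*$ that these estimates hold whenever $\tau_k\le\tau_0$, and that $C\tau_0\le\theta c$.

Call the index $i$ *small at step $k$* if $|e_i^{k+1}|\le C\tau_k^2$. This is the case if $|p_i^k-x_i^k|\le\Delta_k$. If $i$ is not small, then $x_i^{k+1}$ lies between $x_i^k$ and $p_i^k$, at distance $\Delta_k$ from $x_i^k$. It also lies outside the interval $[x_i^*-C\tau_k^2,\,x_i^*+C\tau_k^2]$, which contains $p_i^k$. Hence, for such $i$,

$$\operatorname{sign}e_i^{k+1}=\operatorname{sign}e_i^k,\qquad|e_i^{k+1}|=|e_i^k|-\Delta_k .\tag{11}$$

It follows that $\tau_{k+1}\le\max\{\tau_k-\Delta_k,\,C\tau_k^2\}\le(1-c)\tau_k$, which proves convergence.

An index that is small at step $k$ is small at all later steps. Indeed, by (5),

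$$|p_i^{k+1}-x_i^{k+1}|\le2C\tau_k^2\le2\theta c\tau_k\le\sigma\theta r_k\le\Delta_{k+1}.$$

*Sufficiency.* Let $I$ be the set of indices that are never small. If $I$ is empty, then $\tau_{k+1}\le C\tau_k^2$ for large $k$. Suppose that $I\ne\emptyset$. Since $e^k\to0$, (11) gives

$$|e_i^k|=\sum_{j\ge k}\Delta_j\qquad\text{for all }i\in I\text{ and all }k\ge0 .\tag{12}$$

In particular, $\tau_k\ge\Delta_k\ge2\theta c\tau_{k-1}$. The components outside $I$ are eventually $O(\tau_{k-1}^2)=o(\tau_k)$. So $v^k$ converges to a vector $v\in S\cap\{0,\pm1\}^n$ with support $I$, and for large $k$,

$$\tau_{k+1}=\tau_k-\Delta_k=\tau_k-\big(\sigma\|J_*v\|+o(1)\big)\hat\tau_k .$$

Since $\tau_{k+1}/\tau_k\ge2\theta c$, Lemma 1 implies $\sigma\|J_*v\|\le a_*$. This is impossible if $\sigma s_P>a_*$.

If the numbers $|e_1^0|,\dots,|e_n^0|$ are pairwise distinct, then (12) with $k=0$ shows that $I$ is a singleton. Then $\|J_*v\|$ is a column norm of $J_*$, and $\sigma\|J_*v\|\le a_*$ is impossible if $\sigma s_C>a_*$. The excluded starting points lie in finitely many hyperplanes.

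*Necessity.* Let $v\in S\cap\{0,\pm1\}^n$ have support $I$ and satisfy $\sigma\|J_*v\|\le a_*$. For small $\omega>0$, take any $x^0\in\Omega$ with

$$0<\tau_0<\omega,\qquad e_i^0=\tau_0v_i\quad(i\in I),\qquad|e_i^0|<\omega\tau_0\quad(i\notin I).$$

For $i\notin I$, we have $|p_i^0-x_i^0|\le\omega\tau_0+C\tau_0^2\le2c\tau_0\le\Delta_0$. These indices are therefore small at every step.

We show by induction that $\Delta_k\le(1-\gamma_*)\tau_k$. Assume this for all $j<k$. If $e_i^j=\tau_jv_i$ for $i\in I$, then $|e_i^{j+1}|\ge\gamma_*\tau_j>C\tau_j^2$, so (11) applies to these indices. Hence, successively for $j=0,\dots,k-1$,

$$\tau_{j+1}=\tau_j-\Delta_j,\qquad v_i^{j+1}=v_i\quad(i\in I),\qquad|v_i^{j+1}|\le C\tau_j/\gamma_*\quad(i\notin I).$$

Thus $r_j\le\big(\|J_*v\|+K\omega(1-c)^j\big)\tau_j$ for $j\le k$, with $K$ independent of $k$ and $\omega$. For small $\omega$, Lemma 3 (a) completes the induction. So $\tau_{k+1}\ge\gamma_*\tau_k$ for all $k$, and the convergence is not superlinear. This proves necessity in (a).

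Finally, $S$ contains each coordinate vector or its negative. If $\sigma s_C\le a_*$, we may therefore take $I$ to be a singleton. The above set of starting points then has nonempty interior, which proves necessity in (b). □

The condition $\sigma s_C>a_*$ concerns only the scaling of the variables. If the columns of $J_*$ have unit norm, it holds for every $\sigma\ge1$, regardless of the condition number of $J_*$.

### 4.3 Nonisolated solutions

We return to Algorithm 1 and replace nonsingularity by a local error bound, as in [4, 14, 15]. Let $X^*$ be the solution set of (1), and let $\operatorname{dist}_\infty$ denote distance in the maximum norm.

**Assumption 1** (a) There are $x^*\in X^*$ and $s>0$ such that $s\operatorname{dist}_\infty(x,X^*)\le\|F(x)\|$ for all $x\in\Omega$ near $x^*$.

(b) There is $\mu\in(0,1]$ such that $C^k\ge\frac\mu2R_k^2$ for all $k$.

Part (b) says that the acceptance test remembers as much as the radius does. It holds with $\mu=1$ for the maximum rule of [6].

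**Theorem 3** *Let $a:=\sigma s>a_*$ and $N:=N(a)$.*

*(a) Suppose that Assumption 1 holds. Then there is $K>0$ such that, for all $x^0\in\Omega$ near $x^*$, every iteration of Algorithm 1 is very successful and*

$$R_{k+M+N}\le KR_k^2\qquad(k\ge0).$$

*The iterates converge to a point of $X^*$ with R-order at least $2^{1/(M+N)}$.*

*(b) There is a quadratic map $F:\mathbb R^2\to\mathbb R^2$ satisfying Assumption 1 (a) with $\Omega=\mathbb R^2$, $x^*=0$ and the given $s$, and having the following property. For any reference values satisfying Assumption 1 (b) and any $x^0\notin X^*$ near $0$, the solutions in (S.2) can be chosen so that the R-order is exactly $2^{1/(M+N)}$ and $r_{k+1}=r_k$ infinitely often.*

*Proof* (a) Let $B$ be a small $\ell_\infty$-ball around $x^*$ on which the error bound holds. Choose $L$ such that

$$\|F(y)-F(x)-F'(x)(y-x)\|\le L\|y-x\|_\infty^2$$

on the ball of twice the radius. Suppose that $x^k\in B$, that $\Delta_k=\sigma\hat r_k$, and that $R_k$ is small.

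Let $\bar x^k\in X^*$ be nearest to $x^k$, and put $D:=\|\bar x^k-x^k\|_\infty\le r_k/s$ and $t:=\min\{1,\Delta_k/D\}$. The step $t(\bar x^k-x^k)$ belongs to $\Omega_k$. Hence

$$\|F^k+J_kd^k\|\le(1-t)r_k+LD^2\le(r_k-a\hat r_k)_++Lr_k^2/s^2 .\tag{13}$$

Since $\hat r_k\ge r_k$, this gives $\mathrm{pred}_k\ge c_1r_k^2$ for a constant $c_1>0$. Since $\|d^k\|_\infty\le\sigma R_k$, we also have

$$\|F(x^k+d^k)\|\le\|F^k+J_kd^k\|+L\sigma^2R_k^2 .\tag{14}$$

In particular, $f(x^k+d^k)-q_k(d^k)\le O(R_k^3)$.

The inequality $\tilde\rho_k\ge\rho_2$ is equivalent to

$$(C^k-f^k)+(1-\rho_2)\,\mathrm{pred}_k\ge f(x^k+d^k)-q_k(d^k).$$

Both terms on the left are nonnegative. If $r_k^2\le\frac\mu2R_k^2$, the first is at least $\frac\mu4R_k^2$. Otherwise, the second is at least $(1-\rho_2)c_1\frac\mu2R_k^2$. So the iteration is very successful when $R_k$ is small. In particular, $\Delta_{k+1}=\sigma\hat r_{k+1}$, and $R_{k+1}\le R_k$ by (4). From (13) and (14),

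$$r_{k+1}\le(r_k-a\hat r_k)_++K_1R_k^2,\qquad K_1:=L(s^{-2}+\sigma^2).\tag{15}$$

Let $K:=(M+N)K_1$, and take $x^0$ so close to $x^*$ that $R_0$ is small in the above sense and $KR_0\le\frac12$. Suppose that $x^0,\dots,x^k\in B$. Then (15) holds up to index $k$. Apply Lemma 2 with $z_j=r_{i+j}$, $\varepsilon=K_1R_i^2$ and $J=M+N$. This gives

$$R_{i+M+N}\le KR_i^2\le\tfrac12R_i\qquad\text{whenever }i+M+N\le k+1 .$$

Hence $\|x^{k+1}-x^0\|_\infty\le\sigma\sum_{j\le k}R_j\le2\sigma(M+N)R_0$. So $x^{k+1}\in B$ if $x^0$ is close enough to $x^*$, and by induction all iterates stay in $B$.

The same summation shows that $x^k$ converges to some $\bar x\in X^*$, with $\|x^k-\bar x\|_\infty\le2\sigma(M+N)R_k$. Since $KR_{i(M+N)}\le(KR_0)^{2^i}$, the R-order is at least $2^{1/(M+N)}$.

(b) Let $a'>a$ be close to $a$, and let $\{y_j\}$ be given by (7) with $a'$ in place of $a$. By continuity, $y_j>0$ for $j<N$. We also have $y_N\le0$, since otherwise Lemma 2, applied with the parameter $a$, $\varepsilon=0$ and $z_j=y_j$, would give a contradiction. As $y_N$ is a nonconstant polynomial in $a'$, we can arrange that $y_N<0$. Define

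$$s':=a'/\sigma,\qquad g(x):=x_1-x_2^2,\qquad F(x):=(s'g(x),\,0)^T .$$

Since $\operatorname{dist}_\infty(x,X^*)\le|g(x)|$, Assumption 1 (a) holds.

Let $\omega>0$ be small. By (a), if $x^0$ is near $0$, then all iterations are very successful, $\|x^k\|_\infty\le\omega$ and $R_k\le\omega$. The least value of $\|F^k+J_kd\|$ on $\Omega_k$ is $\big(r_k-s'(1+2|x_2^k|)\Delta_k\big)_+$. Also

$$g(x+d)=g(x)+d_1-2x_2d_2-d_2^2 .\tag{16}$$

For any choice of $d^k$, we therefore have $r_{k+1}=(r_k-a'\hat r_k)_++O(\omega R_k)$.

Suppose that $r_{k-M}=\dots=r_k=:R$, as is the case for $k=0$. Put $i:=k+N-1$. Then $r_{k+j}=(y_j+O(\omega))R$ for $0\le j<N$, and

$$s'\big(|g(x^i)|-\Delta_i\big)=r_i-a'\hat r_i=(y_N+O(\omega))R .$$

Since $y_{N-1}>0>y_N$, there is a constant $c>0$, independent of $k$ and of the small number $\omega$, such that

$$|g(x^i)|\le\Delta_i-cR,\qquad\sigma\theta r_i\ge2cR .$$

At any iteration $j$ with $|g(x^j)|\le\Delta_j-cR$, the step

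$$d_2:=cR,\qquad d_1:=-g(x^j)+2x_2^j\,cR$$

is feasible and makes $q_j$ vanish, so it solves (3). By (16), it gives $g(x^{j+1})=-c^2R^2$.

We take this step for $j=i$. We can take it again for $j=i+1,\dots,i+M$, because there $|g(x^j)|=c^2R^2\le cR$, while $\Delta_j\ge\sigma\theta r_i\ge2cR$ by (5). Thus

$$r_{k+N}=\dots=r_{k+N+M}=s'c^2R^2 ,$$

and the construction repeats with $k+M+N$ in place of $k$. We obtain

$$s'c^2\,r_{m(M+N)}=(s'c^2r_0)^{2^m}\qquad(m\ge0).$$

Since $r_k=O(\|x^k-\bar x\|)$, the R-order is exactly $2^{1/(M+N)}$. □

The condition $a>a_*$ cannot be dropped, as Theorem 1 (b) shows for $F(x)=sx$ with $n=1$. The two theorems together describe a trade-off. For $\theta=1$, a memory of about $1/(\mathrm ea)$ iterations is needed to pass the threshold when $a$ is small. Once $M\ge\lceil1/a\rceil-1$, (7) gives $N=\lceil1/a\rceil$, and any further memory only lowers the worst-case order.

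## 5 Numerical examples

The numbers in this section are obtained from the formulas above; we report no computational experiments.

The implementation in [9] uses $\sigma=2$, $M=10$ and weights $\theta_k\to17/30$. Table 1 lists some thresholds. By Theorem 1, Algorithm 1 with $\sigma=2$ always converges quadratically to a nonsingular solution exactly when $1/s_E$ is less than the entry in the last row.

**Table 1** Thresholds for several memories (rounded)

| $(M,\theta)$ | $(1,1)$ | $(2,1)$ | $(5,1)$ | $(10,1)$ | $(10,17/30)$ |
|---|---|---|---|---|---|
| $a_*$ | 0.2500 | 0.1481 | 0.0670 | 0.0350 | 0.0489 |
| $2/a_*$ | 8.0 | 13.5 | 29.9 | 57.1 | 40.9 |

**Example 1** The slow regime also affects the original method, lower bound included. Apply [9, Algorithm 5] with its published parameters, in particular $\Delta_0=1$ and $\Delta_{\min}=10^{-5}$, to $F(x)=x/100$ on $\mathbb R$ with $x^0=100$. The model is exact, so all iterations are very successful. Moreover, $\Delta_k\le\max\{10^{-5},2R_k\}$ and $r_{k+1}\ge r_k-\Delta_k/100$. Since $2\cdot0.97^{-10}<3$, induction gives $r_{k+1}\ge0.97\,r_k$ for $k<200$. Hence $r_{200}>2\cdot10^{-3}$, and the limit of 200 iterations used in [9] is reached on a scalar linear equation. The classical rule that doubles the radius solves it in seven iterations.

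**Example 2** Let $x^*$ be an interior solution with

$$J_*=\begin{pmatrix}1&\cos\alpha\\0&\sin\alpha\end{pmatrix},\qquad0<\alpha\le\pi/2,$$

and let $\sigma=2$. Then $s_E=\sin\alpha$ and $s_C=1$. For small $\alpha$, Algorithm 1 converges only linearly from an open set of starting points, with factor $1-2\alpha+O(\alpha^2)$. Algorithm 2 converges quadratically from almost every starting point near $x^*$, for every $\alpha$.

**Example 3** The loss of order in Theorem 3 also occurs when every subproblem has a unique solution. With $g$ as before, let $\Omega=\mathbb R^2$ and

$$F(x)=s\big(g(x),\ g(x)^2(1+x_2)\big)^T,\qquad a=\sigma s\ge2 .$$

Then $N=1$, and Assumption 1 (a) holds at $x^*=0$. Suppose that Assumption 1 (b) holds too. Since $\det F'(x)=s^2g(x)^2$, the solution of (3) is unique outside $X^*$.

Write $g=g(x^k)$ and $w:=g+d_1-2x^k_2d_2$. Then

$$2q_k(d)/s^2=w^2+\big(2g(1+x^k_2)w-g^2(1+x^k_2-d_2)\big)^2 .$$

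Near $0$, minimization over $w\in\mathbb R$ and $|d_2|\le\Delta_k$ gives $d_2=\Delta_k$ and $w=O(|g|^3)$. The corresponding $d_1$ satisfies $|d_1|\le\Delta_k$, because $|g|\le\Delta_k/2$. So this step solves (3), and (16) gives $g(x^{k+1})=-\Delta_k^2+O(\Delta_k^3)$. By (5),

$$R_{k+M+1}\ge r_{k+1}\ge\tfrac12s\sigma^2\theta^2R_k^2 .$$

Together with Theorem 3 (a), this shows that the R-order is exactly $2^{1/(M+1)}$ for every $x^0\notin X^*$ near $0$. For $M=10$, this order is about $1.065$.

## 6 Final remarks

Memory can replace the lower bound on the radius at a nonsingular solution, but only above an explicit threshold. With exact steps and the pure maximum rule, the admissible size of $1/s_E$ grows like $\mathrm e\sigma M$. At nonisolated solutions, the same memory lowers the worst-case order of convergence.

Our analysis is local. Theorem 2 concerns projected Newton steps that are always accepted. The safeguarded version in [9] may reject such a step and use a Cauchy step instead, and we have not determined its threshold. We have not treated the active-set step of [8, 9] either.
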